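\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[Certainty bands for all linear scores]{Certainty bands for the conditional distribution functions of all linear scores of a response of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The certainty band for a conditional distribution function has the same width for every response. We ask whether it holds simultaneously for all linear combinations of $d$ responses. For the local linear estimator with bandwidth $h_n$, it does so for all regular conditional laws if and only if $d=o(\log h_n^{-1})$. When $d\sim\gamma\log h_n^{-1}$, the constant in the law of the logarithm depends on the law of the response. We compute it in closed form for polynomial scores of a scalar response, for elliptical responses and for responses with independent components. The resulting two curves cross, so the Gaussian law is not least favourable. We also give an explicit distribution-free band, whose extra width is asymptotically optimal as $\gamma\to0$.
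\end{abstract}
\maketitle

\subsection*{Keywords} Conditional distribution function, local linear estimator, certainty bands, law of the logarithm, growing dimension.

\section{Introduction}
\subsection{Motivations}
Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ in $\R\times\R^d$. A \emph{score} is a linear combination $\ip aY$ with $a\ne0$. Its conditional distribution function (\emph{cond-cdf}) is
\[
F(a,t|x)=\PP(\ip aY\le t\mid X=x).
\]
In a study of fetal growth, for example, $X$ is the gestational age and $Y$ is a list of measurements. One may want reference curves for an index $\ip aY$ that was chosen after looking at the data. This requires a band that is uniform in $a$.

For $d=1$, Einmahl and Mason \cite{EM} found the exact uniform rate of the Nadaraya--Watson estimator, and Deheuvels and Mason \cite{DM} derived bands from such laws. Responses of fixed dimension are treated by Blondin \cite{Bl} and, for Vapnik--Chervonenkis (VC) classes of events, by Varron and Van Keilegom \cite{VV}. Our starting point is the following result of Ferrigno, Foliguet, Maumy-Bertrand and Muller-Gueudin on the local linear estimator $\widehat F_n$.

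\begin{theorem}[see Proposition 1 in \cite{FFMM}]\label{T:old}
Let $d=1$, let $\widehat f_{n,0}$ be the kernel estimator of the density of $X$, and put
\[
L_n(x)=\Big(\frac{\|K\|_2^2\log h_n^{-1}}{2nh_n\widehat f_{n,0}(x)}\Big)^{1/2}.
\]
Under the regularity conditions of \cite{FFMM}, if $h_n\to0$, $nh_n/\log n\to\infty$ and the bias is negligible, then $\sup_{t\in\R}\sup_{x\in I}|\widehat F_n(t|x)-F(t|x)|/L_n(x)\to1$ in probability.
\end{theorem}

The half-width $L_n(x)$ does not involve the response, so every score receives the same band. How large may $d$ be if this band is to hold for all scores at once, and what replaces it beyond that point?

To our knowledge this question has not been studied. Without a covariate, the uniform error over projections in growing dimension has been bounded up to unspecified constants (Bickel \emph{et al.} \cite{BKN}, Bartl and Mendelson \cite{BM}). Talagrand's bound \cite{Ta} for VC classes has the optimal exponent, but contains an unspecified constant raised to the power $d$. A certainty band needs the constants.

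Section \ref{S:main} states the limit laws. Section \ref{S:bands} derives the bands, Section \ref{S:num} gives some numerical values, and Section \ref{S:proofs} contains the proofs.

\subsection{Notations and assumptions}
The dimension $d=d_n$ and the conditional law $P_x$ of $Y$ given $X=x$ may depend on $n$. The law of $X$ is fixed. Let $I$ be a compact interval of positive length in the interior of a compact interval $J$. Write $h=h_n$, $\ell=\log h^{-1}$ and $N=nh$. We assume:
\begin{enumerate}
\item[(F.1)] $X$ has a density $f_X$ that is continuous and positive on $J$;
\item[(F.2)] $\delta_n:=\sup\{\|P_x-P_{x'}\|_{TV}: x,x'\in J,\ |x-x'|\le h\}\to0$, and under each $P_x$ some score has a continuous law;
\item[(K)] $K\ge0$ is Lipschitz and vanishes off $[-1,1]$, with $\int K=1$ and $\int uK(u)\,du=0$;
\item[(H)] $0<h<1$, $h\to0$ and $nh/\log n\to\infty$;
\item[(D)] $d/\ell\to\gamma\in[0,\infty)$.
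\end{enumerate}

\begin{remark}
For a fixed law with a continuous joint density, (F.2) follows from Scheff\'e's lemma. Condition (H) is the bandwidth condition of Theorem \ref{T:old}, and (K) allows the Epanechnikov kernel.
\end{remark}

Put $K_j(u)=u^jK(u)$ and $\widehat f_{n,j}(x)=N^{-1}\sum_iK_j((x-X_i)/h)$. The local linear estimator is
\[
\widehat F_n(a,t|x)=\sum_{i=1}^nw_i(x)\1_{\{\ip a{Y_i}\le t\}},\qquad
w_i(x)=\frac{\widehat f_{n,2}(x)K_0(\frac{x-X_i}h)-\widehat f_{n,1}(x)K_1(\frac{x-X_i}h)}{N\big(\widehat f_{n,0}(x)\widehat f_{n,2}(x)-\widehat f_{n,1}(x)^2\big)}.
\]
We center it at its mean given the design, $\overline F_n(a,t|x)=\sum_iw_i(x)F(a,t|X_i)$, and study
\[
T_n=\sup_{a\ne0}\ \sup_{t\in\R}\ \sup_{x\in I}\ \frac{|\widehat F_n(a,t|x)-\overline F_n(a,t|x)|}{L_n(x)} .
\]

\section{Uniform laws of the logarithm for the local linear estimator}\label{S:main}
The first result covers all conditional laws. Set $\overline\sigma(0)=1$ and, for $\gamma>0$,
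\[
\overline\sigma(\gamma)=\inf_{y,\beta>0}\Big\{\frac y2+\frac1{2y}\Big[1+(1+\beta)\gamma\Big(3+\log_+\frac{8y^2}{11\beta\gamma}\Big)\Big]\Big\}.
\]

\begin{theorem}\label{T:all}
Under (F.1-2), (K), (H) and (D), for every $\eps>0$,
\[
\PP\big(1-\eps\le T_n\le\overline\sigma(\gamma)+\eps\big)\to1 .
\]
In particular, $T_n\to1$ in probability if $d=o(\log h^{-1})$.
\end{theorem}

The next two results give exact limits. The first concerns all polynomial transformations of degree at most $d$ of a scalar response.

\begin{theorem}\label{T:poly}
Assume (F.1-2), (K), (H) and (D) with $\gamma>0$. Let $Y=(U,U^2,\dots,U^d)$, where $U$ is real and has continuous conditional laws. Then $T_n\to\tau(\gamma)$ in probability, where
\[
\tau^2(\gamma)=\min_{u>0}\big(\coth^2u+2\gamma u\coth u\big).
\]
\end{theorem}

For the second, $P_x$ is the image of the law of a vector $Z$ under an invertible affine map. Both the map and the law of $Z$ may depend on $x$ and $n$. We suppose that one of the following holds for all $x$ and $n$:
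\begin{enumerate}
\item[(M$_1$)] $Z$ is spherically symmetric and $\PP(Z=0)=0$;
\item[(M$_2$)] the coordinates of $Z$ are independent, with mean $0$ and variance $1$, and their densities and third absolute moments are bounded by a fixed constant.
\end{enumerate}
For $0<z\le1$, put $s=z^{-1}-z^3$, $A=\operatorname{arccot}(z^2)$ and
\begin{equation}\label{E:kappa}
\kappa(z)=\tfrac12(s^2A+sz)+2\log z,\qquad
\mathcal E(z)=sA+z+2\int_0^z\frac{dy}{1+y^4}.
\end{equation}
Differentiation gives $\kappa'=s\mathcal E'$ and $\mathcal E'=(1+3z^4)\{(1+z^4)^{-1}-Az^{-2}\}<0$. Hence $\kappa$ decreases from $+\infty$ to $\kappa(1)=0$.

\begin{theorem}\label{T:ell}
Assume (F.1-2), (K), (H), (D) with $\gamma>0$, and (M$_1$) or (M$_2$). Then $T_n\to\sigma(\gamma)$ in probability, where
\[
\sigma(\gamma)=\sqrt{\gamma/\pi}\ \mathcal E(z)\quad\text{and $z$ is the solution of}\quad\kappa(z)=1/\gamma .
\]
\end{theorem}

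\begin{corollary}\label{C:cross}
For every $\gamma>0$ we have $\tau(\gamma)>1$. As $\gamma\to0$,
\[
\tau^2=1+\gamma\log\frac{4e}{\gamma}+o(\gamma),\qquad
\sigma^2=1+\gamma\log\frac{4e^2}{\pi\gamma}+o(\gamma),\qquad
\overline\sigma^{\,2}-1\sim\gamma\log\frac1\gamma .
\]
As $\gamma\to\infty$, $\tau^2/\gamma\to2$ and $\sigma^2/\gamma\to\mathcal E(1)^2/\pi=2.379\ldots$ Thus $\tau>\sigma$ for small $\gamma$, because $\pi>e$, and $\tau<\sigma$ for large $\gamma$.
\end{corollary}

\begin{remark}
\hspace{0.1cm}
\begin{enumerate}
\item The limit ceases to be distribution-free exactly at the order $d\asymp\log h^{-1}$. For small $\gamma$, a band calibrated on Gaussian responses is too narrow for other laws.
\item We do not determine the worst constant over all laws for fixed $\gamma>0$. It lies between $\max(\sigma,\tau)$ and $\overline\sigma$. The excesses of these two bounds over $1$ are equivalent as $\gamma\to0$, and the ratio of the bounds is below $1.76$ for large $\gamma$.
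\item The order $\gamma\log(1/\gamma)$ is the one suggested by \cite{Ta}. The explicit constants come from Lemma \ref{L:VC}. That lemma also shows that a Brownian bridge indexed by any class of VC dimension $v$ has expected supremum at most $1.92\sqrt v$.
\item Theorem \ref{T:ell} requires the upper tail of the maximum of a spherical spin glass with covariance $\arcsin$. The typical maximum of spherical models is known (Chen and Sen \cite{CS}), and its link with half-spaces is discussed in \cite{AAKZ}. A general tail formula was predicted by the replica method in \cite{LFD}. Huang and Sellke \cite{HS} proved it for one-step symmetry breaking without external field; see also \cite{CGKLM}. The arcsine model has a random field and continuous symmetry breaking, so we prove the case that we need.
\end{enumerate}
\end{remark}

\section{Uniform certainty bands for all scores}\label{S:bands}
\subsection{Application to the cond-cdf}
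Suppose that the bias is negligible:
\begin{equation}\label{E:bias}
\sup_{a,t}\sup_{x\in I}|\overline F_n(a,t|x)-F(a,t|x)|/L_n(x)\to0\quad\text{in probability}.
\end{equation}
The weights reproduce affine functions of $x$. So \eqref{E:bias} holds if $|\partial_x^2F|\le B_n$ on $J$ and $B_n^2nh^5=o(\ell)$. For $c>0$, let $\mathcal A_n(c)$ be the event
\[
F(a,t|x)\in\big[\widehat F_n(a,t|x)\pm cL_n(x)\big]\quad\text{for all }a\neq0,\ t\in\R,\ x\in I.
\]
The three theorems give at once the following.

\begin{corollary}
Under (F.1-2), (K), (H), (D) and \eqref{E:bias}, $\PP(\mathcal A_n(c))$ tends to $1$ if $c>\overline\sigma(\gamma)$ and to $0$ if $c<1$. In the setting of Theorem \ref{T:poly}, it tends to $1$ if $c>\tau(\gamma)$ and to $0$ if $c<\tau(\gamma)$. In the setting of Theorem \ref{T:ell}, the same holds with $\sigma(\gamma)$.
\end{corollary}

Therefore $[\widehat F_n\pm L_n]$ is a certainty band in the sense of \cite{FFMM}, for all scores and under all these laws, if and only if $\gamma=0$.

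\subsection{Application to the conditional quantiles}
Let $q_\alpha(a|x)=\inf\{t:F(a,t|x)\ge\alpha\}$, and define $\widehat q_\alpha(a|x)\in[-\infty,\infty]$ in the same way from $\widehat F_n$. On $\mathcal A_n(c)$,
\[
\widehat q_{\alpha-cL_n(x)}(a|x)\le q_\alpha(a|x)\le\widehat q_{\alpha+cL_n(x)}(a|x)\qquad\text{for all }a\ne0,\ \alpha\in(0,1),\ x\in I .
\]
These bounds remain valid for a score chosen from the data.

\section{Numerical values}\label{S:num}
The entries below are evaluations of the formulas of Section \ref{S:main}.
\begin{center}
\begin{tabular}{l|ccc}
$\gamma$&$0.1$&$1$&$10$\\ \hline
$\tau(\gamma)$&$1.221$&$2.08$&$5.08$\\
$\sigma(\gamma)$&$1.219$&$2.11$&$5.35$\\
upper bound for $\overline\sigma(\gamma)$&$1.37$&$2.93$&$8.64$
\end{tabular}
\end{center}
The fetal study of \cite{FFMM} has $n=694$. At this size the rule $h=n^{-1/5}$ gives $\ell\approx1.3$. Our results are asymptotic, but they suggest that the correction matters even for a few measurements.

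\section{Proofs}\label{S:proofs}
Let $\mathcal H$ be the class of open or closed half-spaces of $\R^d$. It is stable under complements and has VC dimension $d+1$. By Haussler \cite{Ha}, for every law $P$ it has an $\eps$-net of size at most $(C/\eps)^{d+1}$ for the distance $P(D\triangle D')$. A \emph{$P$-bridge} is a separable centered Gaussian process with covariance $P(D\cap D')-P(D)P(D')$. Constants $C$ do not depend on $n$.

We use two facts about centered Gaussian processes. The first follows from Gaussian concentration. The second follows from the Sudakov--Fernique inequality, after adding independent $\mathcal N(0,\delta/2)$ variables to $G'$.
\begin{enumerate}
\item[(G.1)] If $S_1,\dots,S_M$ are suprema of processes with variances at most $v$, then $\E\max S_j\le\max\E S_j+\sqrt{2v\log M}$. Also $\operatorname{Var}S_j\le v$.
\item[(G.2)] If $\E(G_s-G_t)^2\le\E(G'_s-G'_t)^2+\delta$ on a finite set $\mathcal T$, then $\E\max G\le\E\max G'+\sqrt{\delta\log|\mathcal T|}$.
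\end{enumerate}
For $P_j$-bridges $B_1,\dots,B_m$ with $\log m=O(\ell)$, Dudley's entropy bound and (G.1) give
\begin{equation}\label{E:osc}
\E\max_j\sup\{|B_j(D)-B_j(D')|:D,D'\in\mathcal H,\ P_j(D\triangle D')\le\eps\}\le C\eps^{1/4}\sqrt\ell .
\end{equation}

\subsection{Reduction to independent bridges}
\begin{proposition}\label{P:red}
Under (F.1-2), (K), (H) and (D), there are non-random points $x_1,\dots,x_m\in I$, with $\log m\sim\ell$, such that $T_n-\sqrt{2/\ell}\,\Gamma_n\to0$ in probability. Here
\[
\Gamma_n=\E\max_{j\le m}\sup_{D\in\mathcal H}B_j(D),
\]
and the $B_j$ are independent $P_{x_j}$-bridges.
\end{proposition}

\noindent\textbf{Step 1: the design.} Let $g$ be Lipschitz with compact support. Bernstein's inequality on a grid, with (H), shows that $N^{-1}\sum_ig((x-X_i)/h)\to f_X(x)\int g$ in probability, uniformly on $I$. Hence, on design events of probability tending to one, every interval $[x-3h,x+3h]$ with $x\in I$ contains at most $CN$ design points, and uniformly on $I$
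\[
L_n(x)\sim\|w(x)\|\sqrt{\ell/2},\qquad\max_i|u_i(x)|\le CN^{-1/2},\qquad\|u(x)-u(x')\|\le C|x-x'|/h,
\]
where $u(x)=w(x)/\|w(x)\|$ and the norm is Euclidean. We condition on such a design and set
\[
S(x,D)=\sum_iu_i(x)\{\1_D(Y_i)-P_{X_i}(D)\}.
\]
Then $T_n=(1+o(1))\sqrt{2/\ell}\,\sup S$. Since $\|u(x)\|=1$, the Efron--Stein inequality gives $\operatorname{Var}(\sup S)\le1$. It remains to show that $\E\sup S=\Gamma_n+o(\sqrt\ell)$. Note that $\ell/N\to0$.

\smallskip\noindent\textbf{Step 2: discretization.} For $v\in\R^n$, symmetrization and the bounds of Dudley and Haussler give
\begin{equation}\label{E:VC}
\E\sup_D\Big|\sum_iv_i\{\1_D(Y_i)-P_{X_i}(D)\}\Big|\le C\sqrt d\,\|v\|.
\end{equation}
By bounded differences, this supremum is sub-Gaussian about its mean with variance factor $\|v\|^2/4$. Let $\mathcal G$ be a grid of $I$ with mesh $h/\lceil\ell\rceil$. Chaining along the dyadic refinements of $\mathcal G$, we see that restricting $x$ to $\mathcal G$ changes $\E\sup S$ by at most $C\sum_{k\ge0}2^{-k}\ell^{-1}\sqrt{\ell+k}=o(1)$.

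Fix $\eps\in(0,1)$. For $x\in\mathcal G$, consider the pairs $D,D'$ with $P_x(D\triangle D')\le\eps$. Let $O_x$ and $r_x^2$ be the suprema over these pairs of $|S(x,D)-S(x,D')|$ and of $\sum_iu_i(x)^2\1_{D\triangle D'}(Y_i)$. The sets $D\triangle D'$ have VC dimension $O(d)$, so \eqref{E:VC} applies to them and gives $\E r_x^2\le\eps+\delta_n+C\sqrt{d/N}\le2\eps$ for large $n$. By symmetrization,
\[
\E O_x\le C\sqrt d\ \E\int_0^{r_x}\sqrt{\log(C/r)}\,dr\le C\eps^{1/4}\sqrt d .
\]
The Klein--Rio inequality \cite{KR} applies to a supremum $O$ of sums of independent centered terms bounded by $b$, where each sum has variance at most $v$. It states that
\[
\PP(O\ge\E O+y)\le\exp\{-y^2/(2v+4b\,\E O+3by)\}.
\]
With $v=2\eps$ and $b=CN^{-1/2}$, a union bound gives $\E\max_{x\in\mathcal G}O_x\le C\eps^{1/4}\sqrt\ell$ for large $n$. At this cost we restrict $D$ to an $\eps$-net for $P_x$. The remaining set $\mathcal T$ of pairs $(x,D)$ satisfies $\log|\mathcal T|\le C_\eps\ell$.

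\smallskip\noindent\textbf{Step 3: Gaussian replacement.} We use the Slepian--Stein interpolation, as in \cite{CCK}. On $\mathcal T$, write $S=\sum_i\zeta_i$, where $\zeta_i$ is the term that depends on $Y_i$. Let $\zeta_i'$ be independent copies, and let $G$ be an independent centered Gaussian vector with the covariance of $S$. Put $\Phi(y)=\lambda^{-1}\log\sum_{\mathcal T}e^{\lambda y(x,D)}$ and $S_t=\sqrt t\,S+\sqrt{1-t}\,G$, where $\lambda=(\ell\sqrt N)^{1/3}$. Gaussian integration by parts gives
\[
\frac d{dt}\E\Phi(S_t)=\frac12\sum_i\E\big\{t^{-1/2}\nabla\Phi(S_t)[\zeta_i]-\nabla^2\Phi(S_t)[\zeta_i',\zeta_i']\big\}.
\]
Expand the $i$-th term about $S_t-\sqrt t\,\zeta_i$. The first and second derivatives contribute zero in expectation. The remainder involves third derivatives in the directions $\zeta_i,\zeta_i'$, at points $y$ with $\|y-S_t\|_\infty\le CN^{-1/2}$. These derivatives are $\lambda^2$ times third cumulants under the probability $p_y\propto e^{\lambda y}$ on $\mathcal T$. They are therefore at most $8\lambda^2\sum_{\mathcal T}p_y(x,D)|u_i(x)|^3$ in absolute value.

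Since $\lambda N^{-1/2}\to0$, we have $p_y\le2p_{S_t}$. Also $\sum_i|u_i(x)|^3\le CN^{-1/2}$. Hence
\[
|\E\max_{\mathcal T}S-\E\max_{\mathcal T}G|\le\lambda^{-1}\log|\mathcal T|+C\lambda^2N^{-1/2}\le C_\eps\sqrt\ell\,(\ell/N)^{1/6}=o(\sqrt\ell).
\]

\noindent\textbf{Step 4: independence.} Split $\mathcal G$ into $3\lceil\ell\rceil$ subgrids of mesh $3h$, each of size of order $1/h$. By (G.1), $\E\max G$ is within $O(\sqrt{\log\ell})$ of the largest expected maximum over a subgrid. On a subgrid the processes $G(x,\cdot)$ are independent, and the covariance of $G(x,\cdot)$ is within $3\delta_n$ of that of a $P_x$-bridge. By (G.2), replacing them by independent bridges costs $o(\sqrt\ell)$. By \eqref{E:osc}, restoring the whole of $\mathcal H$ costs $C\eps^{1/4}\sqrt\ell$. Take for $x_1,\dots,x_m$ the subgrid that gives the largest $\Gamma_n$, and let $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{T:all}}
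The next lemma builds a chain by revealing the maximizing set at random points. It combines the entropy bounds for learning curves of \cite{HKS} with chaining by information, as in \cite{AAV,ZTL}.

\begin{lemma}\label{L:VC}
Let $B_1,\dots,B_m$ be independent $P_j$-bridges indexed by a class $\mathcal C$ of VC dimension at most $v\ge1$. For all $\theta,\beta>0$,
\[
\E\max_j\sup_{D\in\mathcal C}B_j(D)\le\frac\theta8+\frac1\theta\Big[\log m+(1+\beta)v\Big(3+\log_+\frac{\theta^2}{11\beta v}\Big)\Big].
\]
\end{lemma}

\begin{proof}
We may take $\mathcal C$ finite and restrict each $P_j$ to the $\sigma$-field that $\mathcal C$ generates. Let $G$ be a standard Gaussian vector in $\bigoplus_jL^2(P_j)$. Let $f_{j,D}$ be the vector with $j$-th component $\1_D-\frac12$ and all others zero. We can write $\ip G{f_{j,D}}=B_j(D)+(P_j(D)-\frac12)\eta_j$, with $\eta_j$ standard normal and independent of the bridges. By Jensen's inequality it suffices to bound $\E\ip Gf$, where $f=f_{\hat\jmath,\hat D}$ maximizes $\ip G{f_{j,D}}$.

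Let $U_{j,i}\sim P_j$ be independent of each other and of $G$. Let $\mathcal F_k$ be generated by all the $U_{j,i}$, by $\hat\jmath$, and by the labels $\1_{\hat D}(U_{\hat\jmath,i})$ for $1\le i\le k$. Let $H_k$ be the conditional entropy of these $k$ labels given $\mathcal F_0$. Set
\[
f_k=\E(f|\mathcal F_k),\quad g_k=\E(G|\mathcal F_k),\quad V_k=\E\|f-f_k\|^2,\quad Q_k=\E\|g_k\|^2,
\]
with $f_{-1}=g_{-1}=0$. Then $V_{-1}=\frac14$, and $V_k\to0$ because there are finitely many atoms.

Every event $E$ of positive probability satisfies $\|\E(G|E)\|^2\le-2\log\PP(E)$. Applying this conditionally on the $U_{j,i}$ gives
\begin{equation}\label{E:Q}
Q_k\le2(\log m+H_k).
\end{equation}
The function $p_k(y)=\PP(y\in\hat D|\mathcal F_k)$ does not depend on the $U_{j,i}$ with $i>k$. The binary entropy satisfies $\mathsf h(p)\ge4(\log2)\,p(1-p)$, so
\begin{equation}\label{E:V}
H_{k+1}-H_k=\E\int\mathsf h(p_k)\,dP_{\hat\jmath}\ge4(\log2)V_k .
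\end{equation}
Put $c_k=(\theta^2+11\beta k)^{1/2}$. Then $c_{k+1}-c_k\le11\beta/(2c_k)$, and $11<16\log2$. Orthogonality of martingale increments, followed by summation by parts with \eqref{E:Q} and \eqref{E:V}, gives
\begin{align*}
\E\ip Gf&=\sum_{k\ge0}\E\ip{g_k-g_{k-1}}{f_k-f_{k-1}}
\le\frac12\sum_{k\ge0}\Big\{c_k(V_{k-1}-V_k)+\frac{Q_k-Q_{k-1}}{c_k}\Big\}\\
&\le\frac\theta8+\frac{\log m}\theta+(1+\beta)\sum_{k\ge0}\frac{H_{k+1}-H_k}{c_k}.
\end{align*}
Let $\mathsf U$ be uniform on $(0,1)$ and $k^*=\lceil\theta^2(\mathsf U^{-2}-1)/(11\beta)\rceil$. Then $\PP(k^*>k)=\theta/c_k$, so the last sum equals $\theta^{-1}\E H_{k^*}$. With $R=\max\{v,\theta^2/(11\beta)\}$ we have $k^*\le R\mathsf U^{-2}$. Sauer's lemma gives $H_{k^*}\le v\log(eR\mathsf U^{-2}/v)$, whose mean is $v(3+\log(R/v))$.
\end{proof}

Take $v=d+1$ and $\theta=y\sqrt{8\ell}$ in the lemma. This gives $\limsup\sqrt{2/\ell}\,\Gamma_n\le\overline\sigma(\gamma)$. By (F.2), each $P_{x_j}$ gives mass $\frac12$ to some half-space. So $\Gamma_n$ is at least the expected maximum of $m$ independent $\mathcal N(0,\frac14)$ variables, which is asymptotic to $\sqrt{\ell/2}$. Proposition \ref{P:red} completes the proof. \qed

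\smallskip The bound $1.92\sqrt v$ quoted above is the case $m=1$, $\theta^2=32v$, $\beta=\frac14$.

\subsection{Proof of Theorem \ref{T:poly}}
Up to null and trivial sets, the half-spaces correspond to the sets of values of $U$ whose indicator has at most $d$ jumps. For a function $\varphi$ on $[0,d]$, put
\[
V(\varphi)=\sup_{0=t_0\le\dots\le t_{d+1}=d}\ \sum_{i=0}^d|\varphi(t_{i+1})-\varphi(t_i)|.
\]
Let $W$ be a Brownian motion and $W^\circ(t)=W(t)-tW(d)/d$. By the quantile transformation, $\sup_DB_j(D)$ has the law of $V(W^\circ)/(2\sqrt d)$. In this proof let $\kappa=1/\gamma$, so that $\log m\sim\kappa d$. For $u>0$ set
\[
\mu^2=2\kappa+4u\tanh u,\qquad c=2u/\mu,\qquad\theta=\mu\tanh u .
\]
Then $\frac\gamma2(\mu\coth u)^2=\coth^2u+2\gamma u\coth u$. We must therefore show that $d^{-1}\E\max_jV(W_j^\circ)\to\min_u\mu\coth u$.

We decompose $W$ at its $c$-extrema, as in \cite{NP,LM}. Let $R_0=0$. For odd $k$, let $R_k$ be the first time that $W$ is $c$ below its maximum since $R_{k-1}$. For even $k$, let it be the first time that $W$ is $c$ above its minimum since $R_{k-1}$. On $[R_{k-1},R_k]$, let $g$ be this running maximum minus $c/2$, or this running minimum plus $c/2$, respectively. Then $g$ is continuous and $|W-g|\le c/2$. Moreover $g$ increases only when $W-g=c/2$ and decreases only when $W-g=-c/2$. Let $\Lambda_t$ be the variation of $g$ on $[0,t]$.

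\smallskip\noindent\textbf{Upper bound part.} By It\^o's formula and the choice of $\theta$, the process
\[
\cosh\big(\mu(W-g)(t)\big)\exp(\theta\Lambda_t-\mu^2t/2)
\]
is a positive local martingale. Hence $\E e^{\theta\Lambda_d}\le e^{\mu^2d/2}\cosh u$. Also $V(W)\le\Lambda_d+c(d+1)$. Since $V$ is convex and $W(d)$ is independent of $W^\circ$, for every $u>0$ we get
\[
\frac1d\E\max_jV(W_j^\circ)\le\frac1d\E\max_jV(W_j)\le c+\frac{\kappa+\mu^2/2}\theta+o(1)=\mu\coth u+o(1).
\]

\noindent\textbf{Lower bound part.} Choose $u$ with $\sinh^2u-u\tanh u=\kappa$. Then $\mu^2=(2u+\sinh2u)\tanh u$. The pairs $(\zeta_k,\rho_k)=(\Lambda_{R_k}-\Lambda_{R_{k-1}},R_k-R_{k-1})$ are independent and identically distributed. Taylor's formula \cite{Tay} states that
\[
\E e^{\theta'\zeta_1-\mu'^2\rho_1/2}=\big\{\cosh(\mu'c)-(\theta'/\mu')\sinh(\mu'c)\big\}^{-1}\qquad\text{for }\mu'>0,\ \theta'<\mu'\coth(\mu'c).
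\]
This equals $1$ at $(\theta,\mu)$, so $e^{\theta\zeta_1-\mu^2\rho_1/2}$ is the density of a tilted law. Differentiating the formula, we find the tilted means
\[
\widetilde\E\zeta_1=\frac{\sinh2u}\mu=\mu\coth u-c,\qquad\widetilde\E\rho_1=\frac{(2u+\sinh2u)\tanh u}{\mu^2}=1,\qquad\widetilde\E\Big(\theta\zeta_1-\frac{\mu^2\rho_1}2\Big)=\kappa .
\]
Put $k_\pm=\lfloor(1\pm\eps)d\rfloor$ and tilt the first $k_+$ pairs. Successive extrema of $W$ differ by $\zeta_k+c$, and $W(R_k)=\sum_{i\le k}(-1)^{i-1}(\zeta_i-c)$. By the strong law of large numbers, the following hold with tilted probability tending to one:
\begin{itemize}
\item $R_{k_-}\le d\le R_{k_+}$, and $|W|\le\eps d$ on $[0,R_{k_+}]$;
\item $\sum_{k=2}^{k_-}(\zeta_k+c)\ge(1-2\eps)d\mu\coth u$;
\item the likelihood ratio is at most $e^{(1+2\eps)\kappa d}$.
\end{itemize}
Hence, for large $d$,
\[
\PP\big(V(W^\circ)/d\ge(1-2\eps)\mu\coth u-\eps\big)\ge\tfrac12e^{-(1+2\eps)\kappa d}.
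\]
Apply this with $\kappa/(1+3\eps)$ in place of $\kappa$, which divides $\min_u\mu\coth u$ by at most $\sqrt{1+3\eps}$. With probability tending to one, some copy among the $m$ realizes the event. Letting $\eps\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{T:ell}}
Let $\xi=\arcsin$. Its Taylor coefficients $\xi_p$ are nonnegative. Let $H$ be the centered Gaussian field on the closed unit ball of $\R^d$ with covariance $\xi(\ip a{a'})/d$, and put $M(u)=\max_{|a|^2=u}H(a)$. An index $j$ denotes independent copies.

\begin{proposition}\label{P:arc}
If $0<z<1$, $d\to\infty$ and $d^{-1}\log m\to\kappa(z)$, then $\E\max_{j\le m}M_j(1)\to\mathcal E(z)$.
\end{proposition}

Steps 1--4 prove the proposition, and Step 5 deduces the theorem.

\smallskip\noindent\textbf{Step 1: preliminaries.} Put $q=(1+z^4)^{-1/2}>1/\sqrt2$ and $b(u)=\xi''(u)^{1/2}=u^{1/2}(1-u^2)^{-3/4}$. Direct computation gives
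\begin{equation}\label{E:id}
\xi(q)=A,\qquad q\xi'(q)=z^{-2},\qquad qb(q)=z^{-3},\qquad\int_q^1b=2\int_0^z\frac{dy}{1+y^4}.
\end{equation}
On the unit sphere, $H(a)-H(\sqrt\rho\,a)$ has covariance $d^{-1}\sum_p\xi_p(1-\rho^{p/2})^2\ip a{a'}^p$. Its increments are dominated by those of $H$, and $d$ times its variance tends to $0$ as $\rho\to1$. By Dudley's bound and (G.1),
\[
\lim_{\rho\to1}\limsup_{d\to\infty}\E\max_j|M_j(1)-M_j(\rho)|=0.
\]
So we fix $\rho\in(q,1)$ and show that $\E\max_jM_j(\rho)\to sA+z+\int_q^\rho b$. By (G.1), convergence of the mean is equivalent to convergence in probability.

The field $H$ is smooth in the open ball. Dudley's bound and concentration, applied to its derivatives, show that for every $Q$ there is a constant $C$ with
\begin{equation}\label{E:der}
\PP\Big(\max_{0\le k\le3}\ \sup_{|a|^2\le\rho}\|\nabla^kH(a)\|_{\rm op}>C\Big)\le e^{-Qd}.
\end{equation}
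Below, $\mathbf W$ is a GOE matrix of order $d-1$ whose entries have variances $(1+\1_{i=j})/d$.

\smallskip\noindent\textbf{Step 2: upper bound.} We use a finite-tree form of Guerra's comparison \cite{Gu}. Put $\vartheta(u)=u\xi'(u)-\xi(u)$. Then
\begin{equation}\label{E:tan}
\xi(r)+\vartheta(u)\ge r\xi'(u)\qquad(-1\le r\le1,\ \ 1/\sqrt2\le u<1).
\end{equation}
For $r\ge0$ this is convexity. On $[-1,0]$ the difference of the two sides is concave in $r$, so it suffices to check $r=-1$. There it increases with $u$, and at $u=1/\sqrt2$ it equals $1+\sqrt2-3\pi/4>0$.

Let $t(u)=b'(u)/b(u)^2=(u^2+\frac12)u^{-3/2}(1-u^2)^{-1/4}$. On $[q,1)$ we have $t'=\frac3{4b}\{u^2(1-u^2)^{-2}-u^{-2}\}\ge0$. Also $t(q)\ge s$, since $s=(2q^2-1)q^{-3/2}(1-q^2)^{-1/4}$. Take a fine partition $q=q_0<\dots<q_k=\rho$. Put $t_0=s$ and $t_i=t(q_i)$ for $i\ge1$, so that $0<t_0\le\dots\le t_k$. Let $\Delta_i$ and $\Theta_i$ be the increments of $\xi'$ and $\vartheta$ along the partition, with $\Delta_0=\xi'(q)$ and $\Theta_0=\vartheta(q)$. Put $n_i=\lceil\exp(dt_i^2\Theta_i/2)\rceil$.

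Build a forest with $m_0=mn_0$ roots at level $0$, in which each vertex at level $i-1$ has $m_i=n_i$ children, for $1\le i\le k$. Attach an independent copy of $H$ to each root. Attach to each vertex at level $i$ an independent $\mathcal N(0,\Theta_i/d)$ variable and an independent $\mathcal N(0,\Delta_i\mathrm I_d/d)$ vector. For a leaf $\nu$, let $H_\nu$ be the field at its root, and let $V_\nu$ and $Z_\nu$ be the sums of the variables and of the vectors along its path.

For $|a|^2=\rho$, the processes $H_\nu(a)+V_\nu$ and $\ip{Z_\nu}a$ have equal variances. By \eqref{E:tan}, the first has the larger covariances. Slepian's lemma gives
\begin{equation}\label{E:slep}
\E\max_{\nu,a}\{H_\nu(a)+V_\nu\}\le\sqrt\rho\ \E\max_\nu|Z_\nu|\le\frac{\rho b(\rho)}2+\E\max_\nu\frac{|Z_\nu|^2}{2b(\rho)} .
\end{equation}
Divide the roots into $m$ groups of size $n_0$. In each group, select a path by taking the largest scalar variable at each level. Then select the group whose chosen field has the largest maximum. This shows that the left side of \eqref{E:slep} is at least $\E\max_jM_j(\rho)+\sum_it_i\Theta_i-o(1)$.

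For the right side, put $b_k=b(\rho)$ and $b_{i-1}=b_i-t_i\Delta_i$. Since $t\xi''=b'$, as the mesh tends to zero we have $b_i-b(q_i)\to0$ uniformly in $i\ge0$, and $b_{-1}\to b(q)-s\xi'(q)=z^4b(q)>0$. For $Z\sim\mathcal N(0,\Delta_i\mathrm I_d/d)$ and $y\in\R^d$,
\[
\frac1{t_id}\log\E\exp\Big(t_id\,\frac{|y+Z|^2}{2b_i}\Big)=\frac{|y|^2}{2b_{i-1}}+\frac1{2t_i}\log\frac{b_i}{b_{i-1}} .
\]
Apply this for $i=k,\dots,0$. At level $i$, bound the maximum of the $m_i$ exponentials by their sum. Then lower the exponent from $t_i$ to $t_{i-1}$, or at the last step pass to the mean, by Jensen's inequality. We obtain
\[
\E\max_\nu\frac{|Z_\nu|^2}{2b(\rho)}\le\sum_{i=0}^k\frac1{t_i}\Big(\frac{\log m_i}d+\frac12\log\frac{b_i}{b_{i-1}}\Big).
\]
Let $d\to\infty$ and then refine the partition. Since $t\vartheta'=ub'$, we find
\begin{align*}
\limsup\E\max_jM_j(\rho)&\le\frac{\rho b(\rho)}2+\frac{\kappa(z)-2\log z}s-\frac{s\vartheta(q)}2+\frac12\int_q^\rho\big(b(u)-ub'(u)\big)\,du\\
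&=\frac{sA+z}2+\frac{qb(q)-s\vartheta(q)}2+\int_q^\rho b\ =\ sA+z+\int_q^\rho b,
\end{align*}
by \eqref{E:kappa} and \eqref{E:id}.

\smallskip\noindent\textbf{Step 3: lower bound on the inner sphere.} We claim that
\begin{equation}\label{E:inner}
\liminf_{d\to\infty}d^{-1}\log\PP\big(M(q)\ge sA+z\big)\ge-\kappa(z).
\end{equation}
Following an idea of \cite{HS}, we count critical points and show that a typical one is the global maximum.

The field $g(a)=H(\sqrt q\,a)$ has covariance $\chi(\ip a{a'})/d$, where $\chi(r)=\xi(qr)$ and $\chi'(r)=(1+z^4-r^2)^{-1/2}$. At a unit vector $e$, let $\partial g(e)$ be the radial derivative. Differentiating the covariance shows that the following three objects are independent:
\begin{itemize}
\item the pair $(g(e),\partial g(e))$, with covariance $\Sigma/d$, where $\Sigma=\left(\begin{smallmatrix}A&z^{-2}\\z^{-2}&\ z^{-2}+z^{-6}\end{smallmatrix}\right)$;
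\item the tangential gradient, with covariance $z^{-2}\mathrm I_{d-1}/d$;
\item the Euclidean Hessian on $e^\perp$, which we write as $z^{-3}\mathbf W$.
\end{itemize}
The spherical Hessian is $z^{-3}\mathbf W-\partial g(e)\mathrm I$. Note that $\Sigma(s,z^3)^\top=(sA+z,2z^{-3})^\top$.

Fix a small $\eta>0$ and let $\mathcal B=[s+\eta,s+2\eta]\times[z^3,z^3+\eta]$. Condition on a zero tangential gradient and on $(g(e),\partial g(e))^\top=\Sigma(s_1,s_2)^\top$, with $(s_1,s_2)\in\mathcal B$. Then, on the unit sphere and with $r=\ip ae$,
\[
g(a)=s_1\chi(r)+s_2r\chi'(r)+\tilde g(a),
\]
where $\tilde g$ is the regression residual. The law of $(\tilde g,\mathbf W)$ does not depend on $(s_1,s_2)$. We have $\chi'\le\chi'(1)$ on $[-1,1]$. So two points $a,a'$ with the same $r$ satisfy
\[
\E(\tilde g(a)-\tilde g(a'))^2\le\big\{\chi'(1)-\chi'(r)^2/\chi'(1)\big\}\,|a-a'|^2/d .
\]
The Sudakov--Fernique inequality, with a linear field for comparison, gives
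\[
\E\max_{\ip ae=r}\tilde g(a)\le\phi(r):=\frac{1-r^2}{z\sqrt{1+z^4-r^2}} .
\]
This simple bound suffices for the arcsine covariance, because of the identity
\[
\frac d{dr}\big\{s\chi(r)+z^3r\chi'(r)+\phi(r)\big\}=\frac{(1-r)^2(1+r+z^4)}{z\,(1+z^4-r^2)^{3/2}}\ge0\qquad(-1\le r\le1).
\]
Indeed $\chi'\ge\frac12$ and $r\chi'(r)$ is increasing. It follows that $e$ is a global maximizer of $g$ on the sphere as soon as
\begin{equation}\label{E:good}
\tilde g(a)\le\phi(r)+\tfrac\eta2(1-r)\quad\text{for all unit vectors }a.
\end{equation}

We check that \eqref{E:good} has probability tending to one. Write $a=e\cos\theta+\omega\sin\theta$, with $\omega\perp e$ a unit vector and $0<\theta\le\pi$. Both $\tilde g$ and its tangential gradient vanish at $e$, so
\[
\theta^{-2}\tilde g(\theta,\omega)=\int_0^1(1-y)\,(\partial_\theta^2\tilde g)(y\theta,\omega)\,dy .
\]
This field has variance $O(1/d)$. On any fixed finite grid of values of $\theta$, its maximum over $\omega$ is therefore at most $\theta^{-2}\phi(\cos\theta)+o_{\PP}(1)$. The bound \eqref{E:der} also controls the regression terms, so with probability tending to one the field is $C$-Lipschitz in $\theta$, uniformly in $\omega$. Finally, $\theta^{-2}\phi(\cos\theta)$ is uniformly continuous and $\theta^{-2}(1-\cos\theta)\ge2/\pi^2$. A fine enough grid gives \eqref{E:good}.

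Under the conditioning, $g(e)\ge sA+z$ and $\partial g(e)\ge z^{-3}(2+\eta z)$. We have $\lambda_{\max}(\mathbf W)\to2$, and $\log(2-x)$ has integral $\frac12$ under the semicircle law. Hence, with probability tending to one, the determinant of the spherical Hessian is at least $\exp\{d(\frac12-3\log z)+o(d)\}$ in absolute value.

The maximizer of $g$ on the sphere is almost surely unique. So $\PP(M(q)\ge sA+z)$ is at least the expected number of critical points that are global maximizers and have $(g,\partial g)\in\Sigma\mathcal B$. By the weighted Kac--Rice formula \cite[Theorem 6.4]{AW}, this number is the product of three factors:
\begin{itemize}
\item the area of the sphere;
\item the density of the tangential gradient at $0$;
\item the conditional mean, given a zero gradient at $e$, of the absolute determinant times the indicator of the two conditions at $e$.
\end{itemize}
The first two factors together give $\exp\{d(\frac12+\log z)+o(d)\}$. The set $\Sigma\mathcal B$ has probability at least $\exp\{-\frac d2(s^2A+sz+2+C\eta)\}$. The resulting exponent is
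\[
\big(\tfrac12+\log z\big)+\big(\tfrac12-3\log z\big)-\tfrac12(s^2A+sz+2)-C\eta=-\kappa(z)-C\eta .
\]
Letting $\eta\to0$ proves \eqref{E:inner}.

\smallskip\noindent\textbf{Step 4: moving outwards.} We use Subag's Hessian ascent \cite{Su}. Fix $Q>\kappa(z)$ and $\eps>0$. At a fixed point $a$, the Hessian of $H$ on $a^\perp$ has the law of $b(|a|^2)\mathbf W$. By \cite{BG}, $\PP(\lambda_{\max}(\mathbf W)<2-\eta)\le e^{-c_\eta d^2}$ for every $\eta>0$ and large $d$.

Combine a union bound over a net of size $e^{O(d)}$ with \eqref{E:der}. Outside an event of probability $2e^{-Qd}$, every $a$ with $\frac12\le|a|^2\le\rho$ then has a unit vector $\omega\perp a$ with $\nabla^2H(a)[\omega,\omega]\ge2b(|a|^2)-\eps$. Choose the sign of $\omega$ so that $\ip{\nabla H(a)}\omega\ge0$. A Taylor expansion of $H(a+\sqrt\Delta\,\omega)$ gives
\[
M(u+\Delta)\ge M(u)+\Delta\big(b(u)-\eps/2\big)-C\Delta^{3/2}\qquad(\tfrac12\le u\le u+\Delta\le\rho).
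\]
With probability tending to one, this holds for all $m$ copies.

Take $z'\in(z,1)$, with associated $q',s',A'$. Since $\kappa(z')<\kappa(z)$, \eqref{E:inner} shows that, with probability tending to one, some copy has $M_j(q')\ge s'A'+z'$. Summing small steps gives $M_j(\rho)\ge s'A'+z'+\int_{q'}^\rho b-\eps$ for this copy. Letting $\eps\to0$ and $z'\to z$ proves Proposition \ref{P:arc}.

\smallskip\noindent\textbf{Step 5: return to half-spaces.} The class $\mathcal H$ is affine invariant, so we may take $P_{x_j}$ to be the law of $Z$. Put $H^*=\sqrt{d/(2\pi)}\,H$ on the unit sphere. It has variance $\frac14$, and its increments have variance $\pi^{-1}\arccos\ip\omega{\omega'}$. By Propositions \ref{P:red} and \ref{P:arc}, it suffices to prove that
\begin{equation}\label{E:fin}
\Gamma_n=\E\max_j\max_\omega H_j^*(\omega)+o(\sqrt d).
\end{equation}
Write $D_{a,t}=\{y:\ip ay\le t\}$.

\emph{Case (M$_1$).} The process $\omega\mapsto B_j(D_{\omega,0})$ has the law of $H^*$, which gives the lower bound. For unit vectors $\omega,\omega'$ and any $t$,
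\begin{equation}\label{E:arc}
\PP(Z\in D_{\omega,t}\triangle D_{\omega',t})\le\pi^{-1}\arccos\ip\omega{\omega'} .
\end{equation}
To see this, condition on the length of the projection of $Z$ on a plane containing $\omega$ and $\omega'$. The two sets become arcs that differ by a rotation of angle $\arccos\ip\omega{\omega'}$.

By \eqref{E:osc}, at a cost $C\eps^{1/4}\sqrt\ell$ we may restrict $t$ to $O(1/\eps)$ quantiles of $Z_1$. For each quantile level, \eqref{E:arc} and the variance bound $\frac14$ show that the process indexed by $(j,\omega)$ has smaller increments than $H_j^*(\omega)$. The Sudakov--Fernique inequality and (G.1) give the upper bound.

\emph{Case (M$_2$).} Fix $\eta>0$, and call a unit vector $\omega$ \emph{flat} if $\|\omega\|_\infty\le d^{-1/4}/\eta$. For flat $\omega,\omega'$, the joint distribution function of $(\ip\omega Z,\ip{\omega'}Z)$ is uniformly within $o(1)$ of that of a standard normal pair with correlation $\ip\omega{\omega'}$. This follows from the theorems of Lyapunov and P\'olya, applied along subsequences on which the correlation converges.

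The direction that maximizes $\max_jH_j^*$ is uniform on the sphere, so it is flat with probability tending to one. By (G.1), restricting to flat directions changes the expected maximum by $O(1)$. Pass to a net of flat directions by \eqref{E:osc}, and compare with $B_j(D_{\omega,0})$ by (G.2). This gives the lower bound in \eqref{E:fin}.

For the upper bound, the variables $\ip aZ$ with $|a|=1$ have uniformly bounded densities \cite[Theorem 1.2]{RV}. Chebyshev's inequality then gives
\[
\PP(Z\in D_{a,t}\triangle D_{a',t'})\le C(|a-a'|+|t-t'|)^{2/3},
\]
and it also allows us to take $|t|\le1/\eta$. Let $E=\{i:|a_i|>d^{-1/4}\}$, so that $|E|\le\sqrt d$. Write $a=a_E+\lambda\omega$, where $\lambda\ge0$ and $\omega$ is a unit vector supported off $E$. Round $a_E$ and $t$ to $\eta$-nets, and round $\lambda$ down to a multiple of $\eta$. If the rounded $\lambda$ is not zero, then $\omega$ is flat, and we round it to an $\eta$-net of the flat vectors supported off $E$.

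This yields a $C\eta^{2/3}$-net of $\mathcal H$ of size $e^{O(d)}$. It splits into $e^{o(d)}$ families, labelled by the rounded $(E,a_E,\lambda,t)$. Each family is a single set or is indexed by $\omega$. Within a family, condition on $(Z_i)_{i\in E}$, and use the normal approximation together with \eqref{E:arc} for a normal vector. Two members then differ by a set of probability at most $\pi^{-1}\arccos\ip\omega{\omega'}+o(1)$. Apply (G.2) to each family, (G.1) to the maximum over families, and then \eqref{E:osc}. Letting $\eta\to0$ proves \eqref{E:fin}. \qed

\subsection{Proof of Corollary \ref{C:cross}}
Since $u\coth u\ge1$, we have $\tau^2\ge1+2\gamma$. Taking $u=\gamma^{-1/4}$ gives $\tau^2/\gamma\to2$ as $\gamma\to\infty$. As $\gamma\to0$, the minimizer satisfies $\sinh^2u-u\tanh u=1/\gamma$, so $e^{2u}\sim4/\gamma$. Then $\coth^2u=1+\gamma+o(\gamma)$ and $2\gamma u\coth u=\gamma\log(4/\gamma)+o(\gamma)$.

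As $z\to0$, we have $A=\frac\pi2-z^2+O(z^6)$. Hence $\kappa=\frac\pi4s^2+2\log z+o(1)$ and $\mathcal E=\frac\pi2s+2z+O(z^5)$. It follows that
\[
\mathcal E^2/\pi-\kappa=2-2\log z+o(1)=\log(4e^2\kappa/\pi)+o(1).
\]
Dividing by $\kappa=1/\gamma$ gives the expansion of $\sigma^2$. The limit $\gamma\to\infty$ corresponds to $z\to1$.

Finally, Theorems \ref{T:all} and \ref{T:poly} imply $\overline\sigma\ge\tau$. The choice $y=1$, $\beta=1/\log(1/\gamma)$ gives $\overline\sigma^{\,2}-1\le(1+o(1))\gamma\log(1/\gamma)$ as $\gamma\to0$. The choice $y^2=4\gamma$, $\beta=\frac14$ gives $\overline\sigma\le2.705\sqrt\gamma+1/(4\sqrt\gamma)$, and hence the ratio $1.76$ quoted in Section \ref{S:main}. \qed

\end{document}
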